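# How much do sign constraints improve semidefinite bounds for vertex separators?

Claude

*Autonomous unpublished manuscript*

**Abstract** Rendl and Sotirov obtain lower bounds on vertex separators from a chain of semidefinite relaxations of the min-cut problem. For separators whose two sides differ in size by at most one, we determine up to logarithmic factors how much each step of this chain can gain on a graph with $n$ vertices. The reformulation-linearization inequalities, which lead from $SDP_2$ to $SDP_3$, raise the separator bound by a factor $O(n^{2/5}\ln^{3/5}n)$. The doubly nonnegative relaxation improves on either of them by a factor $O(n^{1/2}\ln^2n)$. Explicit connected graphs show that the exponents $2/5$ and $1/2$ are best possible, and that the triangle inequalities of $SDP_4$ can gain a further factor of order $n$. On graphs of bounded degree, the bounds from $SDP_2$ and $SDP_3$ agree up to a constant factor.

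**Keywords** vertex separator · minimum cut · semidefinite programming · doubly nonnegative relaxation

## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge3$ vertices, and let $m=(m_1,m_2,m_3)$ be positive integers with sum $n$. The min-cut problem (MC) asks for a partition $(S_1,S_2,S_3)$ of $V$ with $|S_k|=m_k$ that has as few edges as possible between $S_1$ and $S_2$. If there are no such edges, then $S_3$ is a vertex separator. We consider only *balanced* vectors $m$, meaning $0\le m_1-m_2\le1$.

A relaxation $R$ of (MC) with positive value excludes a separator of size $m_3$. The best bound that it certifies is therefore

$$s_R(G):=1+\max\{m_3:\ m\text{ is balanced and }R\text{ has positive value at }m\},$$

where $\max\emptyset=0$. We write $s_2,s_3,s_4$ for the relaxations $SDP_2,SDP_3,SDP_4$ of Rendl and Sotirov [13], $s_{\rm DNN}$ for the doubly nonnegative (DNN) relaxation, and $\mathrm{sep}$ for (MC) itself. Then

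$$1\le s_2\le s_3\le s_{\rm DNN}\le s_4\le\mathrm{sep}\le n-1.$$

Along this chain the number of inequalities grows from $O(|E|)$ to $O(n^2)$ and then to $O(n^3)$. In the experiments of [13], the gain from $SDP_3$ is modest and the gain from $SDP_4$ is large. Our aim is to find the largest possible gains. Table 1 summarizes the answer.

**Table 1** Largest ratio over all graphs with $n$ vertices, up to constant factors

| ratio | at least | at most |
|---|---|---|
| $s_3/s_2$ | $n^{2/5}$ | $n^{2/5}\ln^{3/5}n$ |
| $s_{\rm DNN}/s_3$ and $s_{\rm DNN}/s_2$ | $n^{1/2}$ | $n^{1/2}\ln^2n$ |
| $s_4/s_{\rm DNN}$, $s_4/s_3$ and $s_4/s_2$ | $n$ | $n$ |

Section 2 reviews the relaxations and earlier work, and states the results. Section 3 parametrizes solutions of value zero, and section 4 analyzes the extremal graphs. Section 5 develops tools for repairing a solution that violates sign constraints. They are applied to $SDP_3$ in section 6 and to the DNN relaxation in section 7. Section 8 contains conclusions, and section 9 a postponed proof.

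*Example 1* Arrange $L$ cliques of size $b$ in a ring, and join consecutive cliques completely. Add a disjoint clique with $Lb-d$ vertices, and one universal vertex, that is, a vertex adjacent to all others. For even $L\ge6$, $d=L^2$ and $b=L^4$, this graph has about $2L^5$ vertices. We will see that $s_2$ stays bounded, while $s_3\ge L^2/3$.

**Notation.** We write $i\simeq j$ if the vertices $i,j$ are equal or adjacent. Vectors lie in Euclidean spaces of arbitrary finite dimension, and are padded with zeros when coordinates are added. The $e_i$ are orthonormal vectors in new coordinates. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

## 2 Overview of the relaxations

### 2.1 Vector form

The matrix variable of order $2n+1$ in [13] is the Gram matrix of a unit vector $o$ and vectors $x_i,y_i$ $(i\in V)$. Put $z_i=o-x_i-y_i$. The equations (10)–(14) of [13] say that $x_i\cdot y_i=0$ and

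$$|x_i|^2=o\cdot x_i,\qquad |y_i|^2=o\cdot y_i,\qquad \sum_ix_i=m_1o,\qquad\sum_iy_i=m_2o. \tag{1}$$

(The two sums are obtained by expanding $|\sum x_i-m_1o|^2$ and $|\sum y_i-m_2o|^2$.) The objective is the sum of $x_i\cdot y_j$ over ordered adjacent pairs, and $SDP_2$ requires each term to be nonnegative. The feasible sets are compact. Thus $SDP_2$ has value zero exactly if (1) can be satisfied together with

$$x_i\cdot y_j=0\qquad(i\simeq j). \tag{2}$$

We call such vectors a *zero solution*. The additional inequalities (16)–(19) of [13] in $SDP_3$ amount to

$$z_i\cdot z_j\ge0,\qquad z_i\cdot x_j\ge0,\qquad z_i\cdot y_j\ge0\qquad(i,j\in V). \tag{3}$$

The DNN relaxation requires, on top of this,

$$x_i\cdot x_j\ge0,\qquad y_i\cdot y_j\ge0,\qquad x_i\cdot y_j\ge0\qquad(i,j\in V). \tag{4}$$

Finally, $SDP_4$ also contains the triangle inequalities of the boolean quadric polytope, among them

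$$o\cdot(x_i+x_j+x_k)\le1+x_i\cdot x_j+x_i\cdot x_k+x_j\cdot x_k. \tag{5}$$

For a zero solution with balanced $m$, put $u_i=x_i-y_i$. Then

$$|z_i|^2=o\cdot z_i=1-|u_i|^2,\qquad \sum_iz_i=m_3o,\qquad\Big|\sum_iu_i\Big|\le1, \tag{6}$$

$$u_i\cdot u_j=(o-z_i)\cdot(o-z_j)\qquad(i\simeq j). \tag{7}$$

With $r_i:=2|z_i|$ it follows that

$$\sum_ir_i^2=4m_3,\qquad |u_i-u_j|=|z_i-z_j|\le\max(r_i,r_j)\quad(ij\in E). \tag{8}$$

### 2.2 Earlier comparisons and the new results

The DNN relaxation goes back to Wolkowicz and Zhao [16]. Its equivalence with the form above is Theorem 13 of [13]. It is evaluated numerically by Pong et al. [12], Li et al. [9] and Hu et al. [6]. Laurent et al. [8] compare related semidefinite and eigenvalue bounds for pairs of nonadjacent sets. We are not aware of earlier estimates for the ratios in Table 1.

More is known when the cardinalities need hold only approximately. Feige et al. [4] round a relaxation with triangle inequalities at a loss of $O(\sqrt{\ln n})$. The Cheeger inequalities of Olesker-Taylor and Zanetti [11], refined in [7, 14], round vectors satisfying conditions like (8) at a square-root loss. Rounding alone cannot prove our upper bounds, since $\mathrm{sep}$ can be linear in $n$ while $s_{\rm DNN}$ is bounded.

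**Theorem 1** *Every graph with $n\ge3$ vertices satisfies*

$$s_3\lesssim n^{2/5}(s_2\ln n)^{3/5}\qquad\text{and}\qquad s_{\rm DNN}\lesssim(ns_2)^{1/2}\ln^2n.$$

Apart from the logarithms, both estimates are sharp over the whole range of $s_2$.

**Theorem 2** *For all sufficiently large $n$ and all $1\le s\le n$, each of the following holds for some connected graph with $n$ vertices:*

(a) $s_2\lesssim s$ *and* $s_3\gtrsim n^{2/5}s^{3/5}$;

(b) $s_3\lesssim s$ *and* $s_{\rm DNN}\gtrsim(ns)^{1/2}$;

(c) $s_{\rm DNN}\le11$ *and* $s_4\ge n/15$.

## 3 Symmetric solutions

Let $W\subseteq V$, and let $a_i,\xi_i$ $(i\in W)$ be vectors. Put

$$\omega_i=\frac1{1+|\xi_i|^2},\qquad T_{ij}=1+\xi_i\cdot\xi_j-a_i\cdot a_j.$$

We consider the following conditions, for $i,j\in W$.

(M1) $T_{ij}=0$ if $i\simeq j$; $\ \sum\omega_ia_i=0$; $\ \sum\omega_i\xi_i=0$; and $|\xi_i|^2\le1/3$.

(M2) $-|\xi_i|^2|\xi_j|^2\le\xi_i\cdot\xi_j\le|\xi_i|^2$.

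(M3) $|a_i\cdot a_j|\le1+\xi_i\cdot\xi_j$.

A family satisfying (M1) is a *model*. Its *cost* is $|V\setminus W|+\sum|\xi_i|^2$.

**Lemma 3** *A model of cost $t$ gives $s_2\le t+8$. If it satisfies (M2), then $s_3\le t+8$. If it satisfies (M2) and (M3), then $s_{\rm DNN}\le t+8$.*

*Proof* Place $o$, the $\xi_i$ and the $a_i$ in three orthogonal spaces. Put $x_i=y_i=0$ outside $W$, and on $W$ put

$$x_i=\tfrac12\omega_i(o-\xi_i+a_i),\qquad y_i=\tfrac12\omega_i(o-\xi_i-a_i).$$

For $i,j\in W$ we get $z_i=\omega_i(|\xi_i|^2o+\xi_i)$ and

$$4x_i\cdot y_j=\omega_i\omega_jT_{ij},\qquad 4x_i\cdot x_j=4y_i\cdot y_j=\omega_i\omega_j(1+\xi_i\cdot\xi_j+a_i\cdot a_j),$$

$$z_i\cdot z_j=\omega_i\omega_j(|\xi_i|^2|\xi_j|^2+\xi_i\cdot\xi_j),\qquad 2z_i\cdot x_j=2z_i\cdot y_j=\omega_i\omega_j(|\xi_i|^2-\xi_i\cdot\xi_j).$$

So (1) and (2) hold with $m_1,m_2$ replaced by the real number $\bar m=\frac12\sum\omega_i\ge(n-t)/2$. Moreover, (M2) gives (3) and (M3) gives (4). On $W$ we have $|x_i|^2=|y_i|^2\in[3/8,1/2]$.

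It remains to reach every balanced $m$ with $m_3\ge t+7$. For such $m$ we have $1\le m_2\le m_1\le\bar m-3$. Put $\lambda_k=m_k/\bar m$. Let $\Gamma$ be a weighted Laplacian matrix on $W$ with diagonal entries $|x_i|^2$, to be chosen below. Take two families $g_i,g_i'$ with Gram matrix $\Gamma$ in two new orthogonal spaces, and set, on $W$,

$$x_i'=\lambda_1x_i+\sqrt{\lambda_1(1-\lambda_1)}\,g_i,\qquad y_i'=\lambda_2y_i+\sqrt{\lambda_2(1-\lambda_2)}\,g_i'.$$

Since $\sum g_i=\sum g_i'=0$, this is a zero solution for $m$. Signs need to be checked only for distinct $i,j\in W$.

If (3) and (4) hold, take $\Gamma_{ij}=-x_i\cdot x_j/(\bar m-1)$. The row sums vanish by (1). With $x_i''=x_i-x_i'$, the products $x_i'\cdot x_j'$, $x_i'\cdot x_j''$ and $x_i''\cdot x_j''$ equal $x_i\cdot x_j/(\bar m(\bar m-1))$ times

$$m_1(m_1-1),\qquad m_1(\bar m-m_1),\qquad(\bar m-m_1)(\bar m-m_1-1),$$

respectively. The analogous statement holds for $y$. All other products among $x',x'',y',y'',z$ are nonnegative multiples of old products. Since $z_i'=z_i+x_i''+y_i''$, both (3) and (4) are preserved.

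Otherwise take

$$\Gamma_{ij}=-\frac{|x_i|^2+|x_j|^2-\bar m/(|W|-1)}{|W|-2}.$$

The row sums again vanish, and $|W|\ge2\bar m\ge8$ gives $-1/\bar m\le\Gamma_{ij}\le0$. This settles the claim for $s_2$. Now assume (3), and put $\tau=1-\lambda_1\ge3/\bar m$ and $\epsilon=\lambda_1-\lambda_2\in[0,1/\bar m]$. The component of $z_i'$ in the old space is $\tau o+\lambda_1z_i+\epsilon y_i$. Hence

$$z_i'\cdot x_j'\ge\lambda_1\big(\tfrac38\tau-\tfrac12\epsilon\big)\ge0,\qquad z_i'\cdot z_j'\ge\tau^2-\epsilon^2-\frac{2\tau+\epsilon}{\bar m}\ge0,$$

and $z_i'\cdot y_j'\ge0$ in the same way. □

## 4 Graphs that separate the relaxations

In this section we prove Theorem 2. The complete graph has $s_2=n-1$, so in (a) and (b) we may assume that $n/s$ exceeds a large constant.

### 4.1 A ring of cliques

Take the graph of Example 1, with $L\ge6$ even, $N=Lb$ and $2\le d\le N$. It has $n=2N-d+1$ vertices.

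We define a model on all vertices except the universal one. On the separate clique let $a_i=(-1,0,0)$ and $\xi_i=0$. On the $k$th clique of the ring let

$$\xi_i=(-1)^k\tau,\qquad a_i=\Big(\alpha,\ \beta\cos\frac{2\pi k}L,\ \beta\sin\frac{2\pi k}L\Big),$$

where $\beta=\tau/\sin(\pi/L)$ and $\alpha=(1-\tau^2\cot^2(\pi/L))^{1/2}$. Then $T_{ij}=0$ for $i\simeq j$. By continuity, some $\tau\in[0,\tan(\pi/L)]$ satisfies $N\alpha/(1+\tau^2)=N-d$, and this gives (M1). From $\alpha\ge1-d/N$ we get $N\tau^2\le2d\tan^2(\pi/L)$. Thus $s_2\lesssim1+d/L^2$.

Now consider a zero solution satisfying (3). Let $U_k$ and $Z_k$ be the sums of the $u_i$ and the $z_i$ over the $k$th clique. By (7),

$$|U_k|^2\ge b^2-2b\,o\cdot Z_k,\qquad|U_k-U_{k+1}|=|Z_k-Z_{k+1}|.$$

The $Z_k$ have nonnegative inner products, so $\sum|Z_k|^2\le|\sum_Vz_i|^2=m_3^2$ and $\sum_{k<L}|U_k-U_{k+1}|^2\le2m_3^2$. The second Laplacian eigenvalue of the path with $L$ vertices is at least $4/L^2$. Therefore $\sum|U_k-\bar U|^2\le L^2m_3^2/2$ for the mean $\bar U$, and

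$$\Big|\sum_kU_k\Big|^2=L\sum_k\big(|U_k|^2-|U_k-\bar U|^2\big)\ge N^2-2Nm_3-\tfrac12L^3m_3^2.$$

By (6), the left side is at most $(N-d+2)^2\le N^2-N(d-2)$. Hence

$$d-2\le2m_3+\frac{L^2m_3^2}{2b}. \tag{9}$$

Given $n$ and $s$, let $L$ be the largest even integer not exceeding $(n/s)^{1/5}$. Choose an integer $d\in[sL^2,sL^2+2L)$ for which $b=(n-1+d)/(2L)$ is an integer. Then $s_2\lesssim s$. Since $b\ge sL^4/2$, inequality (9) forces $m_3\ge sL^2/3$. This proves (a).

### 4.2 An unbalanced biclique

Let $q=\lceil\sqrt{ns}\,\rceil$, and choose $d\in\{4q,4q+1\}$ so that $N=(n-1+d)/2$ is an integer. Take the disjoint union of $K_{q,N-q}$ and a clique of size $N-d$, and add a universal vertex. Let $Q$ be the side of size $q$, and let $\cos\theta=1-d/N$.

We again omit the universal vertex from the model.

- On the clique, put $a_i=(-1,0,0)$ and $\xi_i=0$.
- On $Q$, put $a_i=(1/\cos\theta,0,0)$, and let the $\xi_i$ form a centered regular simplex with $|\xi_i|=\tan\theta$.
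- On the other side of the biclique, put $a_i=(\cos\theta,w_i\sin\theta)$ and $\xi_i=0$, where the $w_i$ are planar unit vectors with sum zero.

We have $d/N\le\tan^2\theta\lesssim d/N$, and (M1) holds. So does (M2), because $(q-1)\tan^2\theta\ge1$. Hence $s_3\lesssim1+qd/N\lesssim s$.

Suppose that a zero solution with $m_3<q$ satisfies (3) and (4), and let $i\in Q$. In the identity

$$m_2|x_i|^2=\sum_jx_i\cdot y_j,$$

each term equals $|x_i|^2-x_i\cdot x_j-x_i\cdot z_j\le|x_i|^2$. By (2), fewer than $N-d+q$ terms are nonzero. But $m_2\ge N-(d+q)/2>N-d+q$, so $x_i=0$. Likewise $y_i=0$. Thus $z_i=o$ on $Q$, and $m_3=\sum|z_j|^2\ge q$, a contradiction. This proves (b).

### 4.3 Three cliques

Here we use the familiar fact that three unit vectors at $120^\circ$ violate a triangle inequality. Take three disjoint cliques of size $k$ and $n-3k\in\{1,2,3\}$ universal vertices. Assign the three vectors to the cliques and put $\xi_i=0$. Lemma 3 gives $s_{\rm DNN}\le11$.

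In a zero solution of $SDP_4$, let $X_1,X_2,X_3$ be the means of the $x_i$ over the cliques. Put $\epsilon=m_3/k$ and $\mu=(3-\epsilon)/2$, so that $X_1+X_2+X_3=\mu o+O(1/k)$. Within a clique, (2) and (3) give $x_i\cdot x_j\ge o\cdot x_i-|z_j|^2$. Hence $\sum|X_l|^2\ge\mu-\epsilon-O(1/k)$. Averaging (5) over triples with one vertex in each clique yields

$$\mu\le1+\tfrac12(\mu^2-\mu+\epsilon)+O(1/k).$$

This says $\epsilon\ge(1-\epsilon^2)/4-O(1/k)$. So $\epsilon\ge0.23$ for large $k$, which proves (c). □

## 5 Foldings

We now prepare the upper bounds. A *folding* on $W\subseteq V$ is a family of vectors $p_i,\zeta_i$ $(i\in W)$ with

$$\zeta_i\cdot\zeta_j\ge0,\qquad|p_i-p_j|\ge|\zeta_i-\zeta_j|\qquad(i,j\in W),$$

where the second inequality is tight on all edges inside $W$. Put $\mu_i=\max_j\zeta_i\cdot\zeta_j$. The folding is *$M$-small* if $\sum\mu_i\le M$ and $|\sum\zeta_i|\le M$.

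### 5.1 Constructing foldings

Fix $\rho>0$, put $\rho_0=0$ and $\rho_l=2^l\rho$ for $1\le l\le K$, and fix weights $\theta_l>0$ with $\sum_{l=1}^K\theta_l\le1$.

**Lemma 4** *Suppose that the vertices $i\in W$ have values $f_i\in\mathbf R$ and levels $k(i)\in\{0,\dots,K\}$ such that*

$$|f_i-f_j|\le\max(\rho_{k(i)},\rho_{k(j)})\quad\text{for all edges }ij\text{ inside }W. \tag{10}$$

*Then there is a folding with $p_i=(f_i,\pi_i)$ and $|\pi_i|^2=|\zeta_i|^2+\sum_l\theta_l\rho_l^2$. It has $\zeta_i\cdot\zeta_j=0$ unless $k(i)=k(j)=l\ge1$, and in that case*

$$\zeta_i\cdot\zeta_j\lesssim\theta_l^{-1}\rho_l^2\exp\big(-|f_i-f_j|/(2\rho_l)\big).$$

The proof is given in section 9.

We apply the lemma to vectors one coordinate at a time. Put $\Lambda=3\sqrt{\ln n}$. Any $n$ vectors $v_i$ lie in a space of dimension $D\le n$. This space has an orthonormal basis in which the coordinates, multiplied by $\sqrt D$, satisfy

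$$|f_i^{(h)}-f_j^{(h)}|\le\Lambda|v_i-v_j|\qquad(h=1,\dots,D). \tag{11}$$

Indeed, a random basis violates each of these at most $n^3/2$ inequalities with probability at most $2e^{-\Lambda^2/2}$, by the standard estimate for spherical caps [2]. Given a folding for each $h$, their direct sum multiplied by $D^{-1/2}$ is again a folding. We call it their *average*, since its inner products are averages over $h$.

### 5.2 From foldings to models

Let $P_i,Z_i$ be vectors and let $t>0$. Suppose that $q_i:=|P_i|^2-|Z_i|^2>-t^2$. The stereographic formulas

$$a_i=\frac{(2tP_i,\ t^2-q_i)}{t^2+q_i},\qquad\xi_i=\frac{2tZ_i}{t^2+q_i} \tag{12}$$

give, by expansion,

$$T_{ij}=\frac{2t^2\big(|P_i-P_j|^2-|Z_i-Z_j|^2\big)}{(t^2+q_i)(t^2+q_j)}. \tag{13}$$

Thus every translate of a folding yields $T_{ij}\ge0$, with equality for $i\simeq j$.

To obtain (M2), we *pad* an $M$-small folding. With $C_0=64\cdot30^7$, put

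$$\nu_i=C_0\Big(\mu_i+\frac1M\sum_j\zeta_i\cdot\zeta_j+\frac Mn\Big),\qquad\tilde p_i=(p_i,\sqrt{\nu_i}\,e_i),\qquad\tilde\zeta_i=(\zeta_i,\sqrt{\nu_i}\,e_i).$$

This is again a folding, and $\sum\nu_i\le3C_0M$.

**Lemma 5** *Let $M\ge1$ and $n\ge60$, and suppose that $\nu_i\le1$ on $W'\subseteq W$. Let $\alpha$ be a probability vector on $W'$ with entries at most $30/n$, and put $c=\sum\alpha_j\tilde\zeta_j$. Then $|c|^2\le\nu_i$ for all $i$. For any $\beta_i\in[1/30,30]$, the vectors $\xi_i=\beta_i(\tilde\zeta_i-c)$ satisfy (M2) on $W'$.*

*Proof* For $i\in W'$ we have

$$0\le c\cdot\tilde\zeta_i\le\frac{30}n(M\nu_i+\nu_i)\le\frac{60M}n\nu_i.$$

Averaging with the weights $\alpha_i$ gives $|c|^2\le60M/n$. Since $M/n\le\nu_j/C_0$ for every $j$, the first claim follows, and for $i\ne j$

$$-\frac{120}{C_0}\nu_i\nu_j\le(\tilde\zeta_i-c)\cdot(\tilde\zeta_j-c)\le\mu_i+\frac{60M}n\le\frac{60}{C_0}\nu_i.$$

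The coordinate $e_i$ alone gives $|\tilde\zeta_i-c|^2\ge(1-\alpha_i)^2\nu_i\ge\nu_i/4$. Now (M2) follows from the choice of $C_0$. □

## 6 The upper bound for $SDP_3$

We first show that a small folding close to a zero solution bounds $s_3$. The idea of centering points on a sphere by a Möbius map is due to Hersch [5], and was used for graphs by Spielman and Teng [15]. We need a centering map of bounded distortion. Either such a map exists, or the graph has a small separator.

**Proposition 6** *Consider a zero solution for a balanced $m$ with $m_3\le M$. Suppose that there is an $M$-small folding on $W$ with $|V\setminus W|\le M$ and $\sum_W|p_i-u_i|^2\le M$. Then $s_3\lesssim M$.*

*Proof* We may assume that $n/M$ exceeds a large constant. Pad the folding and put

$$\delta_i^2=|\tilde p_i-u_i|^2+|\tilde\zeta_i|^2+|z_i|^2,$$

so that $\sum\delta_i^2\lesssim M$. Let $W'=\{i\in W:\delta_i\le\eta\}$ for a small absolute constant $\eta$. Then $|V\setminus W'|\lesssim M$ and $|W'|\ge n/2$. All sums below run over $W'$. By (6), $|\sum u_i|\lesssim M$.

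Let $H$ be the space containing the $\tilde p_i$ and $u_i$, with one more coordinate. For a unit vector $w\in H$, put $\kappa_i=1-(w\cdot u_i)^2$ and $\kappa(w)=\sum\kappa_i$. Let $C$ be a large absolute constant.

*Case 1: $\kappa(w)\le CM$ for some $w$.* Put $S_\pm=\{i\in W':\pm w\cdot u_i\ge1/2\}$. No edge joins these sets, because $|u_i-u_j|\le2\eta$ on edges inside $W'$. All but $O(M)$ vertices belong to one of them. On $S_\pm$ we have $|w\cdot u_i\mp1|\le\kappa_i$, so their sizes differ by $O(M)$. Trimming the larger set gives $s_3\le\mathrm{sep}\lesssim M$.

*Case 2: $\kappa(w)>CM$ for all $w$.* For $\alpha$ and $c$ as in Lemma 5, apply (12) with $t=1$, $P_i=\tilde p_i$ and $Z_i=\tilde\zeta_i-c$. Since $|Z_i|\le2\delta_i$, we get

$$q_i=1+O(\delta_i),\qquad|a_i-u_i|\lesssim\delta_i,\qquad|\xi_i|\lesssim\delta_i.$$

For $v\in H$ with $|v|\le1/2$, let $R_v=((1-|v|^2)I+vv^{\rm T})^{1/2}$ and

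$$a_i'=\frac{R_v(a_i-v)}{1-v\cdot a_i},\qquad\xi_i'=\frac{\sqrt{1-|v|^2}\ \xi_i}{1-v\cdot a_i}.$$

Expansion gives

$$T'_{ij}=\frac{(1-|v|^2)T_{ij}}{(1-v\cdot a_i)(1-v\cdot a_j)},$$

which vanishes for $i\simeq j$. For small $\eta$ we have $\xi_i'=\beta_iZ_i$ with $\beta_i\in[1/3,3]$. Also $\omega_i:=1/(1+|\xi_i'|^2)=1-O(\delta_i^2)\ge3/4$. Define

$$\Phi(\alpha,v)=\sum\omega_i\frac{a_i-v}{1-v\cdot a_i}.$$

We claim that $w\cdot\Phi(\alpha,w/2)<0$ for every unit vector $w$. For one choice of sign, $|u_i\pm w|^2\le2\kappa_i$. Moreover,

$$2u_i\cdot(a_i-u_i)=|\xi_i|^2+|z_i|^2-|a_i-u_i|^2=O(\delta_i^2).$$

Together these give $|w\cdot(a_i-u_i)|\lesssim\delta_i\sqrt{\kappa_i}+\delta_i^2$. The function

$$\varphi(\tau)=\frac{2\tau-1}{2-\tau}=\tau-\frac{1-\tau^2}{2-\tau}$$

is bounded and Lipschitz on $[-3/2,3/2]$. Therefore

$$w\cdot\Phi(\alpha,w/2)=\sum\omega_i\varphi(w\cdot a_i)\le-\tfrac13\kappa(w)+O\big(\sqrt{M\kappa(w)}+M\big).$$

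The constant in this estimate does not depend on $C$, so the claim holds for large $C$.

Map $(\alpha,v)$ to $(\alpha',v')$, where $\alpha_i'=\omega_i\beta_i/\sum\omega_j\beta_j\le24/n$, and $v'$ is the point nearest to $v+\Phi$ in the ball of radius $1/2$. By Brouwer's theorem this map has a fixed point. There, either $\Phi=0$, or $|v|=1/2$ and $\Phi$ is a positive multiple of $v$. The claim excludes the second possibility. Thus $\sum\omega_ia_i'=R_v\Phi=0$, and $\alpha=\alpha'$ gives $\sum\omega_i\xi_i'=0$. We have a model of cost $O(M)$, and Lemmas 5 and 3 finish the proof. □

A first consequence concerns sparse graphs such as meshes.

**Corollary 7** *If $G$ has maximum degree $\Delta\ge1$, then $s_3\lesssim\Delta s_2$.*

*Proof* We may assume $s_2\le n-2$ and take a zero solution with $m_3=s_2$. With one new coordinate for each edge, put

$$\pi_i=2^{-1/2}\sum_{j:\,ij\in E}|u_i-u_j|\,e_{\{i,j\}}.$$

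Then $p_i=(u_i,\pi_i)$ and $\zeta_i=|\pi_i|e_i$ form a folding on $V$. By (8), $\sum|\pi_i|^2\le2\Delta s_2$. Proposition 6 applies with $M=2\Delta s_2$. □

For general graphs, the difficulty is to keep $|\sum\zeta_i|$ small. We achieve this by collapsing crowded intervals before applying Lemma 4.

*Proof of the first estimate in Theorem 1.* Define $L$ by $L^{-5}=\Lambda^2s_2/n$. We must show $s_3\lesssim nL^{-3}$, so we may assume $L\ge2$. Take a zero solution with $m_3=s_2$, and let $W=\{i:\Lambda r_i\le1/L\}$. By (8), $|V\setminus W|\le4nL^{-3}$.

Put $\rho=L^{-5/2}$ and $\theta_l=2^{-l}$, and let $K$ be least with $\rho_K\ge1/L$. For $i\in W$, let $k(i)$ be the least $l\ge1$ with $\Lambda r_i\le\rho_l$. If $n_l$ vertices have level $l$, then

$$\rho_K\le2/L,\qquad\sum_ln_l\rho_l^2\lesssim nL^{-5}. \tag{14}$$

Choose coordinates for the $u_i$ as in (11). Each rescaled coordinate $f$ satisfies (10). We modify each of them separately, using the thresholds $b_l=2^{-l}n/L$.

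Suppose that, for some $l\ge1$, an interval of length $\rho_l$ contains the values of more than $b_l$ vertices of level $l$. Collapse the concentric interval of length $3\rho_l$ to its left endpoint, shifting everything on its right by $3\rho_l$ to the left. Then give those vertices level $0$. This operation increases no distance. It also preserves (10): if a demoted vertex had the larger level on an edge, then both values lay in the collapsed interval.

Repeat the operation as long as possible. It occurs at most $n_l/b_l$ times at level $l$. So every value moves in total by at most

$$\sum_l\frac{3\rho_ln_l}{b_l}=\frac{3L}{n\rho}\sum_ln_l\rho_l^2\lesssim L^{-3/2}. \tag{15}$$

Now apply Lemma 4. Every interval of length $\rho_l$ contains the values of at most $b_l$ vertices still at level $l$. Hence a vertex $i$ of original level $l$ satisfies

$$\max_j\zeta_i\cdot\zeta_j\lesssim2^l\rho_l^2\lesssim L^{3/2}\rho_l^2,\qquad\sum_j\zeta_i\cdot\zeta_j\lesssim b_l2^l\rho_l^2=\frac nL\rho_l^2.$$

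These bounds do not depend on the coordinate, so they hold for the average folding. By (14),

$$\sum\mu_i\lesssim nL^{-7/2},\qquad\Big|\sum\zeta_i\Big|^2\lesssim n^2L^{-6}.$$

Finally, $\sum\theta_l\rho_l^2=\rho\sum\rho_l\lesssim L^{-7/2}$. Together with (15), this gives $\sum|p_i-u_i|^2\lesssim nL^{-3}$. Proposition 6 applies with $M=O(nL^{-3})$. □

## 7 The upper bound for the doubly nonnegative relaxation

The inequalities $x_i\cdot x_j\ge0$ restrict nearly antipodal vectors, and section 4.2 shows that they change the exponent. To satisfy them, we cut the graph into pieces and place all pieces but the largest at one pole of a sphere.

*Proof of the second estimate in Theorem 1.* We may assume $\sigma:=s_2\le n-2$. Take a zero solution with $m_3=\sigma$, and put $M=\sqrt{n\sigma}\ln^2n$. We choose a small constant $\eta$, then a large constant $C_1$, and then a still larger constant $C_2$. The implicit constants in the estimates below do not depend on these choices.

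*Step 1: Pieces of small diameter.* We use the random partition of Calinescu et al. [3]. By Lemma 3.1 of Mendel and Naor [10], a metric space with at most $n$ points has a random partition into parts of diameter at most $\eta$, such that any given ball of radius $r\le\eta/8$ lies in one part with probability at least $n^{-16r/\eta}$. Thus a ball of any radius $r$ is split with probability at most $16r\ln n/\eta$.

Apply this to the set of points $u_i$, and delete $i$ if its ball of radius $r_i$ is split. Since $\sum r_i\le2\sqrt{n\sigma}$, some partition deletes at most $32M/\eta$ vertices. By (8), no remaining edge joins different parts. Let $A_0$ be the largest remaining part, let $B$ be the union of the others, and put $d=|A_0|-|B|$.

If $d\le C_2M$, delete $\max(d,0)$ vertices of $A_0$. Now no part contains more than half of the remaining vertices, so the part sizes are the side lengths of a closed, possibly degenerate, planar polygon. Take the directions of its sides as the $a_i$, and put $\xi_i=0$. This model satisfies (M2) and (M3), and Lemma 3 finishes the proof.

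Assume therefore that $d>C_2M$. Put $\delta=d/n$ and $\ell=\sqrt\delta/(10\ln n)$, and let

$$A=\{i\in A_0:\ r_i\le\ell/(C_1\ln n)\}.$$

By (8), $|A_0\setminus A|\le400C_1^2M^2/d\le M$. For large $C_2$, at most $d/100$ vertices lie outside $A\cup B$. In particular, $0.99d\le|A|-|B|\le d$ and $|A|\ge n/2$. From now on, sums run over $A$.

By (6), $|\sum u_i|\le1+n-|A|\le|A|-d/2$. Hence every point $w$ satisfies

$$\sum|u_i-w|^2\ge|A|-\sigma-\frac{(|A|-d/2)^2}{|A|}\ge\frac d4. \tag{16}$$

Taking $w=u_j$ with $j\in A$ shows that $\delta\le4\eta^2$.

*Step 2: Shortening the edges near the barycenter.* The convex function

$$g(t)=\int_0^t\min(1,e^{s/\ell}/n)\,ds$$

satisfies

$$t-\tfrac1{10}\sqrt\delta\le g(t)\le t,\qquad g'(t+\ell)\le e\,g'(t),\qquad g'(t)\le\frac1n+\frac{g(t)}\ell.$$

The map $\Psi(v)=g(|v|)v/|v|$, with $\Psi(0)=0$, is $g'(t)$-Lipschitz on the ball $|v|\le t$.

Let $w$ minimize $\sum\int_0^{|u_i-w|}g$. Then $\sum\Psi(u_i-w)=0$. Hence $w$ lies in the convex hull of the $u_i$ $(i\in A)$, and $|u_i-w|\le\eta$. By (16), $\sum|\Psi(u_i-w)|^2\ge(0.4)^2d$. For a suitable $\gamma\le2.5$, the vectors $h_i=\gamma\Psi(u_i-w)$ therefore satisfy

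$$\sum h_i=0,\qquad\sum|h_i|^2=d,\qquad|h_i|\le2.5\eta.$$

Lift them to a paraboloid by setting $v_i=(h_i,|h_i|^2)$. On edges inside $A$ we have $|v_i-v_j|\le\max(r_i',r_j')$, where $r_i'=2e\gamma\,g'(|u_i-w|)\,r_i$. The properties of $g$ give

$$r_i'\lesssim r_i\le\frac{\sqrt\delta}{C_1\ln n},\qquad r_i'\lesssim\frac{|h_i|+\delta}{C_1\ln n}. \tag{17}$$

*Step 3: A folding.* Put $\rho=n^{-2}$, and let $k(i)$ be the least $l\ge1$ with $\Lambda r_i'\le\rho_l$. There are $K\lesssim\ln n$ levels, and we take $\theta_l=1/K$. Apply Lemma 4 to the coordinates (11) of the $v_i$, and average. This gives a folding on $A$ with

$$p_i=(v_i,\pi_i),\qquad|\zeta_i|^2\le\mu_i\lesssim(r_i'+n^{-2})^2\ln^2n.$$

Hence $\sum\mu_i\lesssim\sigma\ln^2n\le M/C_2$ and $|\sum\zeta_i|\lesssim M/\ln n$. Since $n\ge C_2$, the folding is $M$-small for large $C_2$. From (17) and $n^{-2}\ln n\le M/n\le\delta/C_2$ we also get

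$$|\zeta_i|+|\pi_i|\lesssim\frac{\sqrt\delta}{C_1},\qquad|\zeta_i|\lesssim\frac{|h_i|+\delta}{C_1}. \tag{18}$$

Pad the folding. We have $\nu_i\le C_0(\mu_i+|\zeta_i|+M/n)\le\eta^2$ for large $C_1$.

*Step 4: Balancing.* Let $\alpha$ be a probability vector on $A$ with entries at most $4/n$, and denote $\alpha$-means by bars. For $t\in[1,10]$, define $a_i,\xi_i$ on $A$ by (12), with

$$P_i=\tilde p_i-\sum\alpha_j\tilde p_j,\qquad Z_i=\tilde\zeta_i-\sum\alpha_j\tilde\zeta_j.$$

On $B$ put $a_i=(0,-1)$ and $\xi_i=0$. We have $|P_i|,|Z_i|\lesssim\eta$, and Lemma 5 gives $\sum|\xi_i|^2\lesssim M$. The padding cancels in $q_i$, so

$$q_i=|v_i-\bar v|^2+|\pi_i-\bar\pi|^2-|\zeta_i-\bar\zeta|^2. \tag{19}$$

Since $\sum h_i=0$ and $\alpha_i\le4/n$, we have

$$d\le\sum|v_i-\bar v|^2\le10\sum|v_i|^2\le11d.$$

By (18), it follows that $\sum q_i\ge0.9d$ and $\sum|q_i|\le12d$. The last coordinate of $\sum_{A\cup B}\omega_ia_i$ is

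$$F(\alpha,t)=|A|-|B|-\frac2{t^2}\sum q_i+O(\eta^2d+M).$$

It is negative for $t=1$ and positive for $t=10$.

Put $\gamma_i=\omega_i/(1+q_i/t^2)$. Then $\gamma_i=1+O(\eta^2)$ and $\sum|\gamma_i-1|\lesssim d$. Map $(\alpha,t)$ to $(\alpha',t')$, where

$$\alpha_i'=\frac{\gamma_i}{\sum\gamma_j}\in\Big[\frac1{2n},\frac4n\Big]$$

and $t'$ is the point of $[1,10]$ nearest to $t-F$. Brouwer's theorem gives a fixed point. There $F=0$, $\sum\gamma_iP_i=0$ and $\sum\gamma_iZ_i=0$. No edge joins $A$ and $B$, so by (13) we have a model on $A\cup B$. Its cost is $O(M/\eta)$. It satisfies (M2), by Lemma 5 for pairs in $A$ and trivially for pairs meeting $B$.

*Step 5: The remaining signs.* Inside $B$, condition (M3) is clear. Inside $A$ it follows from $T_{ij}\ge0$, because all $a_i$ are close to $(0,1)$. For $i\in A$ and $j\in B$ it reads $|t^2-q_i|\le t^2+q_i$. So we must show that $q_i\ge0$.

At the fixed point,

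$$|\bar h|=\frac{|\sum(\gamma_j-1)h_j|}{\sum\gamma_j}\lesssim\eta\delta,\qquad\sum\alpha_j|h_j|^2\ge\frac\delta2.$$

Thus $|\bar h|\le\delta$ for small $\eta$. If $|h_i|\ge2\delta$, then $|v_i-\bar v|\ge|h_i|/2$. Otherwise $|h_i|^2\le4\delta^2\le\delta/4$, and the last coordinate gives $|v_i-\bar v|\ge\delta/4$. In both cases

$$|v_i-\bar v|\ge\frac{|h_i|+\delta}{12}.$$

The $\zeta_j$ have nonnegative inner products, so $|\bar\zeta|\le\frac4n|\sum\zeta_j|\le4\delta/C_2$. By (18), we get $|\zeta_i-\bar\zeta|\le|v_i-\bar v|$ for large $C_1$ and $C_2$. Now (19) gives $q_i\ge0$, and Lemma 3 completes the proof. □

## 8 Conclusion

For balanced cardinalities, the three steps from $SDP_2$ through $SDP_3$ and the DNN relaxation to $SDP_4$ have worst-case gains with exponents $2/5$, $1/2$ and $1$. The first exponent is already reached by the inequalities $z_i\cdot z_j\ge0$ alone. The second shows that the sign constraints omitted from $SDP_3$ can gain more, in the worst case, than those it contains.

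We do not know whether the logarithms in Theorem 1 are needed. The graphs in Theorem 2 have large degrees, and for part (a) this is unavoidable. By Example 1 and Corollary 7, the largest value of $s_3/s_2$ on graphs of maximum degree $\Delta$ lies between the orders $\sqrt\Delta$ and $\Delta$. Its exact order remains open, as does the case of unbalanced cardinalities.

## 9 Proof of Lemma 4

As in Assouad's embedding [1], we use one bounded curve for each dyadic scale. Here the curves serve to make the distances agree exactly on the edges.

For $1\le l\le K$, put $b^l(s)=\sqrt{\theta_l\rho_l}\,e^{-|s|/\rho_l}$ and

$$\kappa_l(t)=(b^l*b^l)(t)=\theta_l\rho_l^2\,(1+|t|/\rho_l)\,e^{-|t|/\rho_l}.$$

The function $\kappa_l$ is even and of class $C^2$, with $0\le\kappa_l\le\kappa_l(0)$ and $|\kappa_l''|\le\theta_l$. Let $c=\sum_l\theta_l\rho_l^2$ and

$$\psi_k(t)=\tfrac12t^2+c-\sum_{l>k}\kappa_l(t)\qquad(0\le k\le K).$$

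Then $\psi_k\ge0$, $\psi_k(0)\le\rho_k^2$, $\psi_k'(0)=0$ and $|\psi_k''|\le2$.

Fix a smooth even function $\chi:\mathbf R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $h_0=0$ and $h_l(t)=\psi_l(t)\chi(t/\rho_l)$. Then $|h_l|\lesssim\rho_l^2$ and $|h_l''|\lesssim1$. Define

$$a^l=\frac{h_l-\rho_l^2h_l''}{2\rho_l\sqrt{\theta_l\rho_l}},\qquad g^l=a^l-\tfrac12b^l.$$

The function $e^{-|s|/\rho_l}/(2\rho_l)$ is the Green function of $1-\rho_l^2\,d^2/ds^2$, so $a^l*b^l=h_l$. Since $a^l$ is supported in $[-2\rho_l,2\rho_l]$, we also have

$$|g^l(s)|\lesssim\sqrt{\rho_l/\theta_l}\ e^{-|s|/\rho_l}. \tag{20}$$

Let $a_i^l,b_i^l,g_i^l\in L^2(\mathbf R)$ be the translates of these even functions by $f_i$, and let $\hat g_i^l$ be the pointwise absolute value of $g_i^l$. Define $\pi_i=\bigoplus_l\pi_i^l$ and $\zeta_i=\bigoplus_l\zeta_i^l$ by

$$\pi_i^l=\begin{cases}(b_i^l,\ 0,\ 0)&k(i)<l,\\ (a_i^l,\ \tfrac12b_i^l,\ \hat g_i^l)&k(i)=l,\\ 0&k(i)>l,\end{cases}\qquad\qquad\zeta_i^l=\begin{cases}(g_i^l,\ \hat g_i^l)&k(i)=l,\\ 0&k(i)\ne l.\end{cases}$$

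These finitely many vectors span finite-dimensional spaces. Clearly $\zeta_i\cdot\zeta_j=0$ unless $i$ and $j$ have the same level $l\ge1$. In that case

$$\zeta_i\cdot\zeta_j=\int\big(g_i^lg_j^l+|g_i^lg_j^l|\big)\ge0,$$

and (20) gives the stated upper bound.

Now let $t=f_i-f_j$ and $k=\max(k(i),k(j))$. The difference $\pi_i^l\cdot\pi_j^l-\zeta_i^l\cdot\zeta_j^l$ equals $\kappa_l(t)$ for $l>k$ and $0$ for $l<k$. For $l=k$ it equals $h_k(t)$. This is immediate if the two levels differ, and if they agree it follows from

$$a_i^l\cdot a_j^l+\tfrac14b_i^l\cdot b_j^l-g_i^l\cdot g_j^l=\tfrac12\big(a_i^l\cdot b_j^l+b_i^l\cdot a_j^l\big).$$

Summing over $l$, we obtain

$$\pi_i\cdot\pi_j-\zeta_i\cdot\zeta_j=h_k(t)+\sum_{l>k}\kappa_l(t).$$

For $i=j$ this gives $|\pi_i|^2-|\zeta_i|^2=c$. Consequently $p_i=(f_i,\pi_i)$ satisfies

$$|p_i-p_j|^2-|\zeta_i-\zeta_j|^2=2\big(\psi_k(t)-h_k(t)\big)\ge0.$$

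Equality holds whenever $|t|\le\rho_k$, and hence on every edge by (10). □

## References

1. Assouad, P.: Plongements lipschitziens dans $\mathbf R^n$. Bull. Soc. Math. France, 111, 429–448 (1983)
2. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publications 31, 1–58 (1997)
3. Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput., 34, 358–372 (2005)
4. Feige, U., Hajiaghayi, M., Lee, J.R.: Improved approximation algorithms for minimum weight vertex separators. SIAM J. Comput., 38, 629–657 (2008)
5. Hersch, J.: Quatre propriétés isopérimétriques de membranes sphériques homogènes. C. R. Acad. Sci. Paris Sér. A, 270, 1645–1648 (1970)
6. Hu, H., Sotirov, R., Wolkowicz, H.: Facial reduction for symmetry reduced semidefinite and doubly nonnegative programs. arXiv:1912.10245
7. Kwok, T.C., Lau, L.C., Tung, K.C.: Cheeger inequalities for vertex expansion and reweighted eigenvalues. Proceedings of FOCS (2022)
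8. Laurent, M., Polak, S., Vargas, L.F.: Semidefinite approximations for bicliques and biindependent pairs. arXiv:2302.08886
9. Li, X., Pong, T.K., Sun, H., Wolkowicz, H.: A strictly contractive Peaceman-Rachford splitting method for the doubly nonnegative relaxation of the minimum cut problem. Comput. Optim. Appl., 78, 853–891 (2021)
10. Mendel, M., Naor, A.: Ramsey partitions and proximity data structures. J. Eur. Math. Soc., 9, 253–275 (2007). arXiv:cs/0511084
11. Olesker-Taylor, S., Zanetti, L.: Geometric bounds on the fastest mixing Markov chain. Proceedings of ITCS (2022)
12. Pong, T.K., Sun, H., Wang, N., Wolkowicz, H.: Eigenvalue, quadratic programming, and semidefinite programming relaxations for a cut minimization problem. Comput. Optim. Appl., 63, 333–364 (2016)
13. Rendl, F., Sotirov, R.: The min-cut and vertex separator problem. Comput. Optim. Appl., 69, 159–187 (2018)
14. Spalding-Jamieson, J.: Reweighted spectral partitioning works: a simple algorithm for vertex separators in special graph classes. arXiv:2506.01228
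15. Spielman, D.A., Teng, S.-H.: Spectral partitioning works: planar graphs and finite element meshes. Linear Algebra Appl., 421, 284–305 (2007)
16. Wolkowicz, H., Zhao, Q.: Semidefinite programming relaxations for the graph partitioning problem. Discrete Appl. Math., 96/97, 461–479 (1999)
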